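\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hcal}{\mathcal H}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\Prb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\DSdim}{\operatorname{DSdim}}
\newcommand{\mdim}{\operatorname{mdim}}
\newcommand{\com}{\operatorname{com}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\type}{\operatorname{type}}
\newcommand{\im}{\operatorname{im}}
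\newcommand{\beats}{\vartriangleright}

\title{Committees of Local Regularizers\\Form an Infinite Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hou's tournament class defeats every local regularizer because it calls for cyclic preferences between hypotheses. Majorities can be cyclic, so we ask how many local regularizers must vote in order to learn a class. When the votes compare hypotheses in pairs, the answer for the tournament class is exactly three. If its edges are replaced by triples, no finite number is enough. Every odd number also occurs. For each finite oriented graph $\Gamma$ we construct a properly learnable class of Daniely--Shalev-Shwartz dimension one whose smallest successful committee has exactly as many members as are needed to support every arc of $\Gamma$ by a majority. Every system of pairwise preferences that learns this class contains a copy of $\Gamma$.
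\end{abstract}

\section{Introduction}

A learnable binary class can be learned by choosing any hypothesis that fits the sample. With unboundedly many labels, a successful learner may have to leave the class altogether \cite{daniely2014}, and the known general learners orient one-inclusion graphs \cite{brukhim2022}. Local regularization was suggested as a simpler principle \cite{asilis-open,asilis-regularization}. It fixes a ranking of the hypotheses at each test point and follows the best-ranked consistent one.

This principle is now known to fail. Jafar, Asilis, and Dughmi refuted it for transductive learning \cite{jafar2025}. Hou \cite{hou2026} and, independently, Asilis et al.\ \cite{asilis2026} refuted it for PAC learning. In Hou's tournament class, each edge of a complete graph is a hypothesis that reports its own head in a given tournament. A learner should prefer the edges entering a vertex to those leaving it, and no ranking does so around a directed triangle.

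A cycle rules out one ranking, but Condorcet's paradox produces a cycle from three. More generally, every finite tournament is the majority relation of some list of rankings \cite{mcgarvey1953}, although the list cannot have bounded length \cite{stearns1959}. We therefore let a \emph{committee} of local regularizers compare the consistent hypotheses by majority, and write $\com(\Hcal)$ for the size of the smallest committee that learns $\Hcal$. The earlier PAC counterexamples show that $\com(\Hcal)$ can exceed one. Does a committee learn the tournament class, and can additional members keep adding power?

We answer the second question by transferring the voting problem exactly into learning. The \emph{majority dimension} $\mdim(\Gamma)$ of an oriented graph is the least $r$ such that every finite subgraph has $r$ vertex rankings in which each arc is respected by a strict majority. Throughout, let
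\[
m_0(\varepsilon,\delta)=1+\left\lceil\frac{\log(1/\delta)}{\varepsilon}\right\rceil.
\]

\begin{theorem}[Main theorem]\label{thm:main}
For every finite or countable oriented graph $\Gamma$ there is a countable class $\Hcal_\Gamma$ with $\DSdim(\Hcal_\Gamma)=1$, learned by a consistent proper learner with sample complexity $m_0$, such that
\[
\com(\Hcal_\Gamma)=\mdim(\Gamma).
\]
In particular, the committee numbers of classes of DS dimension one are exactly $1,3,5,\ldots$ and $\infty$.

If $\mdim(\Gamma)$ is finite, a committee of that size attains sample complexity $m_0$ with scores that ignore the test point. The least successful size is also $\mdim(\Gamma)$ if the members instead take a plurality vote on their predicted labels.
\end{theorem}

Thus, for every odd $r$, some class is learned by $r+2$ ordinary regularizers and by no $r+1$ local ones. Our second theorem locates the tournament class in this hierarchy and shows that one additional label per hypothesis changes the answer completely.

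\begin{theorem}[Edges and triples]\label{thm:triples}
The tournament class has committee number $3$. Its analogue in which the hypotheses are the triples of linear triple systems is learnable with sample complexity $m_0$ and has committee number $\infty$.
\end{theorem}

The hypotheses of $\Hcal_\Gamma$ are elements of finite groups, and its instances are cosets. Each group is covered by small cells, each carrying a copy of a finite part of $\Gamma$. With constant probability, a hard sample leaves only the two ends of one arc. The members of a cell share many test points, so at these points the same preference has to get all the arcs right. Theorem~\ref{thm:triples} uses three explicit scores for edges and a Ramsey argument for triples.

Two further results are closely related. Asilis et al.\ characterize representability by one regularizer through acyclicity of a learner's revealed preferences \cite{asilis2026}. We show that every finite pattern of cycles can be made unavoidable. Asilis, H{\o}gsgaard, and Velegkas exhibit a class of DS dimension one that no bounded aggregation of proper learners can learn \cite{asilis-aggregation}. That obstruction is different from ours, since $\Hcal_\Gamma$ has a single successful proper learner.

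\section{Preliminaries}

All instance spaces $\Xcal$, label spaces $\Ycal$, and classes $\Hcal\subseteq\Ycal^{\Xcal}$ are countable. The version space $V(S)$ is the set of hypotheses that agree with a labeled sample $S$, and $S$ is realizable if this set is nonempty. As in \cite{hou2026}, we work with classes in which $V(S)$ is finite for every nonempty $S$. Conditions on learners refer only to nonempty realizable samples.

The risk of a predictor $g$ is $L_D(g)=\Prb_{(x,y)\sim D}[g(x)\ne y]$, and $D$ is realizable if some hypothesis has risk zero. A learner $A$ is PAC with sample complexity $m$ if
\[
\Prb_{S\sim D^n}[L_D(A(S))>\varepsilon]\le\delta
\]
for all realizable $D$ and all $n\ge m(\varepsilon,\delta)$. It is proper if it outputs members of $\Hcal$. Expected risk at least $2\eta$ implies risk greater than $\eta$ with probability at least $\eta$. A learner is therefore not PAC if its worst-case expected risk exceeds a fixed positive constant at arbitrarily large sample sizes.

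A pseudo-cube is a finite nonempty set $P\subseteq\Ycal^d$ in which every vector has, for each coordinate, a neighbor differing from it in that coordinate alone. The dimension $\DSdim(\Hcal)$ is the supremum of those $d$ for which the restriction of $\Hcal$ to some $d$ instances contains a pseudo-cube.

Let $\succ$ be an asymmetric relation on a finite nonempty set $V$. A nonempty set $W\subseteq V$ is \emph{dominant} if $g\succ g'$ for all $g\in W$ and $g'\in V\setminus W$. By asymmetry the dominant sets are nested, so there is a smallest one, $\Top(V,\succ)$. It is known in voting theory as the Smith set \cite{smith1973}.

\begin{definition}[Committees]\label{def:committee}
A \emph{local preference} assigns an asymmetric relation $\succ_x$ on $\Hcal$ to each $x\in\Xcal$. It induces a learner $A$ if, for all $S$ and $x$,
\[
A(S)(x)\in\{h(x):h\in\Top(V(S),\succ_x)\},
\]
and it \emph{learns} $\Hcal$ if every induced learner is PAC. A \emph{committee} of size $r$ consists of local regularizers $\psi_1,\ldots,\psi_r:\Hcal\times\Xcal\to\mathbb R_{\ge0}$, with the local preference
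\[
g\succ_x g'
\quad\Longleftrightarrow\quad
\bigl|\{j:\psi_j(g,x)<\psi_j(g',x)\}\bigr|>r/2.
\]
The \emph{committee number} $\com(\Hcal)$ is the least size of a committee that learns $\Hcal$, or $\infty$ if there is none.
\end{definition}

For $r=1$ the top set consists of the minimizers of $\psi_1(\cdot,x)$ in $V(S)$, so this is the usual definition of local regularization.

An oriented graph has no loops and no pair of opposite arcs. We say that $r$ linear orders \emph{support} it if, for each arc $a\to b$, more than $r/2$ of them put $a$ before $b$. Then $\mdim(\Gamma)$ is the least $r$ for which every finite subgraph of $\Gamma$ is supported by $r$ orders, or $\infty$ if there is none. For finite tournaments this is the dimension studied in \cite{bachmeier2019}.

\begin{remark}[Parity]\label{rem:parity}
Deleting one voter from an even number of voters preserves every strict majority. Enlarging a preference can only shrink its top sets, and hence its set of induced learners. Both $\com$ and $\mdim$ are therefore odd when finite.
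\end{remark}

All our upper bounds use the following form of the argument in \cite[Proposition~3.1]{hou2026}.

\begin{lemma}\label{lem:mass}
Let $Z_1,Z_2,\ldots$ be disjoint sets of labeled examples. Suppose that every sample $S$ in the support of $D^n$ either has $L_D(A(S))=0$, or lies in a single $Z_j$ and has $L_D(A(S))\le1-D(Z_j)$. If $n\ge m_0(\varepsilon,\delta)$, then $\Prb[L_D(A(S))>\varepsilon]\le\delta$.
\end{lemma}

\begin{proof}
The probability is at most $\sum_{j:D(Z_j)<1-\varepsilon}D(Z_j)^n\le(1-\varepsilon)^{n-1}\le\delta$.
\end{proof}

\section{The imitation class}\label{sec:class}

We need a finite group without certain short relations. We obtain it by the standard device of letting the generators act on small finite graphs; compare \cite{stallings1983}.

\begin{lemma}\label{lem:group}
For every finite set $\Sigma$ and integer $m\ge2$, there is a finite group $G$ generated by elements $z_\sigma$, $\sigma\in\Sigma$, of order $m$, with the following properties.
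\begin{enumerate}[label=\textup{(\alph*)}]
\item There are homomorphisms $\lambda_\sigma:G\to\Z_m$ with $\lambda_\sigma(z_\rho)=\ind\{\sigma=\rho\}$.
\item Let $\sigma\ne\rho$ and $\alpha,\beta\in\Z_m\setminus\{0\}$. Let $\kappa$ be a product of generators other than $z_\sigma$, and $\kappa'$ a product of generators other than $z_\rho$. If
\[
\kappa z_\sigma^\alpha z_\rho^\beta\kappa'=uu',
\]
where each of $u,u'$ is a power of a generator, then $u=z_\sigma^\alpha$ and $u'=z_\rho^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define the generators as permutations, acting on the right, of a disjoint union of components. For each $\sigma$, take an $m$-cycle rotated by $z_\sigma$. For each pair $\sigma\ne\rho$, take two $m$-cycles with one common point $o$, one rotated by $z_\sigma$ and the other by $z_\rho$. Each generator fixes all points outside its own cycles. The components of the first kind give (a).

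For (b), consider the component of the pair $\sigma,\rho$, and put $p=o\cdot z_\sigma^{-\alpha}$ and $p'=o\cdot z_\rho^\beta$. Only $z_\sigma$ moves $p$, and only $z_\rho$ moves $p'$. Hence $uu'$ sends $p$ to $p'$. The point $p\cdot u$ lies on the $\sigma$-cycle, and a power of a generator can leave that cycle only from $o$. Thus $p\cdot u=o$ and $o\cdot u'=p'$, which determines both factors.
\end{proof}

After adding isolated vertices, assume that $\Gamma$ has vertex set $\{1,2,\ldots\}$. Let $\Gamma_t$ be its restriction to $[t]$. The class has one block for each pair of integers $t,k\ge2$, which we now describe.

For $a,b\in[t]$, put
\[
a*b=
\begin{cases}
b,&a\to b\text{ in }\Gamma,\\
t+b,&\text{otherwise}.
\end{cases}
\]
The arcs $a\to a*b$ form an oriented graph $\Gamma_t^+$ on $[2t]$. It is obtained from $\Gamma_t$ by adding sinks. Any orders supporting $\Gamma_t$ extend to orders supporting $\Gamma_t^+$ by placing these sinks last.

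Let $N=tk^2$. Baranyai's theorem \cite{baranyai1975} states that, when $k$ divides $N$, the $k$-subsets of $[N]$ can be divided into classes, each of which partitions $[N]$. Here each class has $tk$ members, and we split it into $k$ tuples of length $t$. This gives a family $\Sigma$ of tuples $\sigma=(\sigma_1,\ldots,\sigma_t)$ of pairwise disjoint $k$-sets, such that every $k$-subset of $[N]$ equals $\sigma_b$ for exactly one pair $(\sigma,b)$. Write $[\sigma]=\sigma_1\cup\cdots\cup\sigma_t$.

Take $G$ from Lemma~\ref{lem:group} with $m=2t$. Identifying $\Z_{2t}$ with $[2t]$, let
\[
\type(g)=\sum_{\sigma\in\Sigma}\lambda_\sigma(g).
\]
A \emph{$\sigma$-cell} is a coset $g\langle z_\sigma\rangle$. Every cell has exactly one element of each type, and by Lemma~\ref{lem:group}(a) two distinct elements lie in at most one common cell. If $h$ has type $a\in[t]$ and $J=\sigma_b$, let $h^J$ be the element of type $a*b$ in the $\sigma$-cell of $h$. As $J$ ranges over the $k$-subsets of $[N]$, these elements are distinct from each other and from $h$. No $h^J$ is defined when $\type(h)>t$.

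The instances of the block are the pairs $(i,C)$, where $i\in[N]$ and $C$ is a left coset of
\[
K_i=\langle z_\sigma:i\notin[\sigma]\rangle.
\]

\begin{lemma}[Cells and cosets]\label{lem:cells}
Let $(i,C)$ be an instance.
\begin{enumerate}[label=\textup{(\alph*)}]
\item A $\sigma$-cell that meets $C$ is contained in $C$ if $i\notin[\sigma]$, and meets it in exactly one element if $i\in[\sigma]$.
\item An element outside $C$ shares a cell with at most one element of $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $i\notin[\sigma]$, then $z_\sigma\in K_i$. If $i\in[\sigma]$, then $\lambda_\sigma$ is constant on $C$ and injective on each $\sigma$-cell. This proves (a). Suppose that $g\notin C$ and that the $\sigma$-cell of $g$ meets $C$. Among the tuples $\rho$ with $i\in[\rho]$, the tuple $\sigma$ is the only one for which $\lambda_\rho(g)$ differs from the value of $\lambda_\rho$ on $C$. Thus $\sigma$ is determined by $g$, and (b) follows from (a).
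\end{proof}

Each $g\in G$ serves both as a label and as a hypothesis. On the disjoint union of the instance sets of all blocks, define
\begin{equation}\label{eq:hypothesis}
g(x)=
\begin{cases}
h,&x=(i,C)\text{ is in the block of }g,\ h\in C,\text{ and }g=h^J\text{ for some }J\ni i,\\
g,&\text{if there is no such }h.
\end{cases}
\end{equation}
In the first case we say that $g$ \emph{imitates} $h$ at $x$. Lemma~\ref{lem:cells} shows that then $g\notin C$ and that $h$ is unique. The second case borrows the self-identifying labels of the first Cantor class \cite{daniely2014}.

Let $\Hcal_\Gamma$ be the set of hypotheses from all blocks, with the groups of different blocks taken to be disjoint. A label belongs to one block, so nonempty samples have finite version spaces. We will use three consequences of the definition.
\begin{enumerate}[label=\textup{(I\arabic*)}]
\item\label{i:self} Every element of $C$ outputs itself at $(i,C)$. Hence $g(x)=h$ always implies $h(x)=h$.
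\item\label{i:arc} If $g$ imitates $h$, then $\type(h)\to\type(g)$ in $\Gamma_t^+$.
\item\label{i:one} At a given instance, a cell containing $h$ contains at most one imitator of $h$, because the sets $\sigma_1,\ldots,\sigma_t$ are disjoint.
\end{enumerate}

Suppose that $g$ outputs $h$ at one instance and $h'$ at another. We can write
\begin{equation}\label{eq:path}
h^{-1}g=z_\sigma^\alpha,
\qquad
g^{-1}h'=z_\rho^\beta.
\end{equation}
Call $(h,g,h')$ \emph{bent} if $\sigma\ne\rho$ and $\alpha,\beta\ne0$. If it is not bent, then $h,g,h'$ lie in one cell.

\subsection{An explicit PAC learner}

\begin{lemma}\label{lem:two-labels}
A realizable sample with two distinct labels has only one consistent hypothesis.
\end{lemma}

\begin{proof}
Suppose that $g\ne g'$ both output $h$ at $x$ and $h'\ne h$ at $x'$. If $(h,g,h')$ or $(h,g',h')$ were bent, Lemma~\ref{lem:group}(b) with $\kappa=\kappa'=1$ would give $h^{-1}g=h^{-1}g'$. So both $g$ and $g'$ lie in the unique cell containing $h$ and $h'$. By \ref{i:one}, one of them is $h$ and one of them is $h'$. Then $h'$ imitates $h$ at $x$, and $h$ imitates $h'$ at $x'$. By \ref{i:arc}, this gives opposite arcs in $\Gamma_t^+$, a contradiction.
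\end{proof}

\begin{proposition}\label{prop:upper}
Suppose that $h\succ_x g$ for all $x$ whenever $h,g$ lie in a block $(t,k)$ and $\type(h)\to\type(g)$ in $\Gamma_t^+$. Then every induced learner is consistent and proper, and has sample complexity $m_0$.
\end{proposition}

\begin{proof}
If two labels appear, the learner outputs the target by Lemma~\ref{lem:two-labels}. Suppose that all labels equal $h$. Then $h\in V(S)$ by \ref{i:self}, and every other consistent hypothesis imitates $h$. By \ref{i:arc}, the top set is $\{h\}$ at every test point, so the learner outputs $h$. By \ref{i:self} again, it is correct wherever the target outputs $h$. Apply Lemma~\ref{lem:mass}, grouping the examples by label.
\end{proof}

The arcs themselves define such a preference, so $\Hcal_\Gamma$ always has a consistent proper PAC learner.

\begin{corollary}\label{cor:upper}
If $r=\mdim(\Gamma)$ is finite, then a committee of $r$ regularizers that ignore the test point learns $\Hcal_\Gamma$ with sample complexity $m_0$.
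\end{corollary}

\begin{proof}
For each $t$, choose $r$ orders supporting $\Gamma_t^+$. For $g$ in a block $(t,k)$, let $\psi_j(g)\in[2t]$ be the position of $\type(g)$ in the $j$th order. Proposition~\ref{prop:upper} applies.
\end{proof}

\subsection{A dimension bound}

\begin{proposition}\label{prop:ds}
$\DSdim(\Hcal_\Gamma)=1$.
\end{proposition}

\begin{proof}
Two distinct hypotheses give a pseudo-cube of dimension one. Projections of pseudo-cubes are pseudo-cubes, so it remains to exclude a pseudo-cube $P$ on two instances $x=(i,C)$ and $x'=(j,C')$.

Let $(h,h')\in P$, and let $g$ realize this pair. A neighbor of the pair also has first coordinate $h$, so some hypothesis imitates $h$ at $x$, and $h\in C$. Likewise $h'\in C'$. In particular, both instances lie in the block of $g$.

Suppose that $(h,g,h')$ is bent. In Equation~\eqref{eq:path} we then have $i\in[\sigma]$ and $j\in[\rho]$. Every $(y,y')\in P$ lies in $C\times C'$, so
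\[
y^{-1}y'\in K_i\,z_\sigma^\alpha z_\rho^\beta\,K_j.
\]
The left side is a product of two powers of generators, by Equation~\eqref{eq:path} for a hypothesis realizing $(y,y')$. Lemma~\ref{lem:group}(b) gives $y'=yz_\sigma^\alpha z_\rho^\beta$. The first coordinate thus determines the second throughout $P$, which is impossible in a pseudo-cube.

Hence, for every pair in $P$, the elements $h,g,h'$ lie in one cell. If $h\notin C'$, Lemma~\ref{lem:cells}(b) shows that only one pair in $P$ has first coordinate $h$. So $h\in C'$, and symmetrically $h'\in C$. If $h\ne h'$, their cell meets each of $C$ and $C'$ twice and is therefore contained in both. But then $g$ outputs itself at both instances, contrary to $h\ne h'$. Thus all pairs in $P$ have equal coordinates, and none has a neighbor.
\end{proof}

\section{No smaller committee learns the class}

Fix a local preference $\succ$. Call a learner $A$ \emph{compliant} if it satisfies the following condition whenever $V(S)=\{h,g\}$ and $\type(h)\to\type(g)$:
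\begin{equation}\label{eq:compliant}
h\not\succ_x g
\quad\Longrightarrow\quad
A(S)(x)=g(x).
\end{equation}
The premise puts $g$ in the top set, so every local preference induces a compliant learner.

\subsection{Hard distributions with two survivors}

Fix a block $(t,k)$. For $h\in G$, let $D_h$ be the uniform distribution on
\[
Z_h=\bigl\{\bigl((i,hK_i),h\bigr):i\in[N]\bigr\}.
\]
It is realized by $h$. The \emph{index set} of a sample from $Z_h$ is the set of values $i$ that occur in it.

\begin{lemma}[Survivors]\label{lem:survivors}
If $\type(h)\in[t]$ and $S$ is a nonempty sample from $Z_h$ with index set $I$, then
\[
V(S)=\{h\}\cup\{h^J:J\supseteq I,\ |J|=k\}.
\]
In particular, $V(S)=\{h,h^I\}$ when $|I|=k$.
\end{lemma}

\begin{proof}
The hypotheses that output $h$ at $(i,hK_i)$ are $h$ and the elements $h^J$ with $i\in J$. Since $J\mapsto h^J$ is injective, intersecting over $i\in I$ gives the formula.
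\end{proof}

\subsection{Averaging over cells}

We say that $\succ_x$ \emph{contains} $\Gamma_t$ if there are distinct hypotheses $h_1,\ldots,h_t$ with $h_a\succ_x h_b$ for every arc $a\to b$ of $\Gamma_t$.

\begin{theorem}[Forced preferences]\label{thm:forcing}
Let $t\ge2$, and suppose that no relation $\succ_x$ contains $\Gamma_t$. For every compliant learner $A$ and every $n\ge2$, there is a realizable distribution $D$ with
\[
\E_{S\sim D^n}L_D(A(S))\ge\frac1{8t^2}.
\]
Consequently, a local preference that learns $\Hcal_\Gamma$ contains each finite subgraph of $\Gamma$ at some test point.
\end{theorem}

\begin{proof}
Work in the block $(t,k)$ with $k=n$, and let $R_h$ be the expected risk of $A$ under $D_h$ at sample size $k$. Each $k$-subset of $[N]$ is the index set with probability $\pi=k!/N^k$. The $k$ indices are distinct with probability
\begin{equation}\label{eq:distinct}
t|\Sigma|\pi=\binom Nk\pi\ge1-\frac{k^2}{2N}\ge\frac12.
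\end{equation}

Choose $\sigma\in\Sigma$, a $\sigma$-cell $Q$, and an index $i\notin[\sigma]$. By Lemma~\ref{lem:cells}(a), one coset $C$ of $K_i$ contains $Q$. Put $x=(i,C)$, and let $h_a$ be the element of $Q$ of type $a$. By assumption, some arc $a\to b$ of $\Gamma_t$ has $h_a\not\succ_x h_b$.

Consider a sample from $D_{h_a}$ with index set $\sigma_b$. Since $a*b=b$, Lemma~\ref{lem:survivors} gives the version space $\{h_a,h_b\}$. The learner predicts $h_b(x)=h_b$ at $x$, whereas the correct label is $h_a$. This contributes $\pi/N$ to $R_{h_a}$.

The target $h_a$, index set $\sigma_b$, and test index $i$ determine $(\sigma,Q,i)$, so no contribution is counted twice. For each $\sigma$ there are $|G|/(2t)$ cells and $N-tk$ choices of $i$. By Equation~\eqref{eq:distinct},
\[
\frac1{|G|}\sum_{h\in G}R_h
\ge
|\Sigma|\pi\cdot\frac1{2t}\cdot\frac{N-tk}{N}
\ge
\frac1{2t}\cdot\frac1{2t}\cdot\left(1-\frac1k\right)
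\ge
\frac1{8t^2}.
\]
Some $D_h$ attains this bound. The last assertion follows by taking a compliant induced learner.
\end{proof}

\begin{corollary}\label{cor:lower}
If a committee has size $r<\mdim(\Gamma)$, then no learner compliant with its preference is PAC.
\end{corollary}

\begin{proof}
Choose $t$ such that $\Gamma_t$ is not supported by $r$ orders. If some $\succ_x$ contained $\Gamma_t$, sorting $h_1,\ldots,h_t$ by each of the $r$ scores, with ties broken arbitrarily, would give supporting orders. So Theorem~\ref{thm:forcing} applies.
\end{proof}

\subsection{Voting on predictions}

A committee can also be used as an ensemble. Choose a learner $A_j$ induced by each member, and predict a most frequent label among $A_1(S)(x),\ldots,A_r(S)(x)$. We say that the committee \emph{learns by plurality} if every learner of this form is PAC.

\begin{proposition}\label{prop:plurality}
The least size of a committee that learns $\Hcal_\Gamma$ by plurality is $\mdim(\Gamma)$.
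\end{proposition}

\begin{proof}
In the situation of Equation~\eqref{eq:compliant}, break all ties in favor of $g$. If $h\not\succ_x g$, at least half of the members then predict $g(x)$. Some plurality learner is therefore compliant, and Corollary~\ref{cor:lower} gives the lower bound.

For the upper bound, take the scores $\psi_j$ of Corollary~\ref{cor:upper} and put imitators first:
\[
\psi_j'(g,x)=\psi_j(g)\,\ind\{g(x)=g\}.
\]
The risk is zero if $V(S)$ is a singleton. Otherwise, by Lemma~\ref{lem:two-labels}, the sample has a single label $h$, and some hypothesis imitates $h$ throughout it. Hence $S$ lies in $Z_h$, and its index set $I$ has size at most $k$.

Let $x=(i,hK_i)$. Every member of $V(S)$ shares a cell with $h$, so by Lemma~\ref{lem:cells}(b) it can imitate only $h$ at $x$. If $|I\cup\{i\}|\le k$, Lemma~\ref{lem:survivors} supplies a consistent imitator of $h$ at $x$, and all members predict $h$. In the remaining case $|I|=k$ and $i\notin I$. Then $V(S)=\{h,h^I\}$ and neither hypothesis is an imitator at $x$, so a strict majority predicts $h$. The vote is thus correct on all of $Z_h$, and Lemma~\ref{lem:mass} applies to the disjoint sets $Z_h$.
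\end{proof}

\subsection{Every odd number occurs}

The next lemma combines the counting and vertex-insertion arguments of the classical voting problem \cite{stearns1959}. We include the proof for completeness.

\begin{lemma}\label{lem:odd}
Every odd positive integer is the majority dimension of a finite tournament.
\end{lemma}

\begin{proof}
Suppose that a tournament is supported by an odd number $r$ of orders, and add a vertex $v$. Put $v$ first in $(r-1)/2$ of the orders and last in the others. List the in-neighbors of $v$ as $U$ and its out-neighbors as $W$, and add the two orders
\[
(U,v,W)
\qquad\text{and}\qquad
(v,W^{\mathrm{rev}},U^{\mathrm{rev}}).
\]
They cancel on old pairs, and each new arc receives $(r+3)/2$ votes. So adding a vertex raises the dimension by at most two.

At most $(t!)^r$ of the $2^{\binom t2}$ tournaments on $[t]$ are supported by $r$ orders, so the dimension is unbounded. Build a tournament of large dimension one vertex at a time. The dimension starts at one, remains odd by Remark~\ref{rem:parity}, and cannot skip an odd value.
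\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:upper} and~\ref{prop:ds} give the proper learner and the DS dimension. Corollaries~\ref{cor:upper} and~\ref{cor:lower} give the committee number, and Proposition~\ref{prop:plurality} treats plurality. Lemma~\ref{lem:odd} supplies every odd value, a disjoint union of its tournaments supplies $\infty$, and Remark~\ref{rem:parity} excludes even values.
\end{proof}

\section{Edges and triples}

Call a class \emph{linear} if the images of any two distinct hypotheses share at most one label. On a linear class, define
\begin{equation}\label{eq:natural}
g\beats_x g'
\quad\Longleftrightarrow\quad
g(x)\in\im(g')\setminus\{g'(x)\}.
\end{equation}
This relation is asymmetric, since opposite arcs would give two common labels.

\begin{lemma}\label{lem:linear}
On a linear class, any local preference that extends $\beats_x$ at every $x$ learns with sample complexity $m_0$.
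\end{lemma}

\begin{proof}
Two distinct labels identify the target. Suppose that all labels equal $y$ and that the target outputs $y$ at $x$. Every consistent hypothesis has $y$ in its image, so $\{g\in V(S):g(x)=y\}$ is dominant and the prediction is $y$. Apply Lemma~\ref{lem:mass}, grouping the examples by label.
\end{proof}

\subsection{Three regularizers learn the tournament class}

The tournament class has a hypothesis for each edge of the disjoint union of the complete graphs on $q\ge3$ vertices. An instance orients one of these graphs. An edge returns its head if it has been oriented, and a fixed endpoint otherwise. This class is linear, with exactly two labels per hypothesis. So is the secret-sharing class of \cite{jafar2025}.

\begin{proposition}\label{prop:three}
A linear class with exactly two labels per hypothesis is learned by a committee of size three, with sample complexity $m_0$.
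\end{proposition}

\begin{proof}
Number the labels by positive integers. At a test point $x$, represent $g$ by the arc $u\to v$, where $v=g(x)$ and $u$ is its other label. With $\mu=\min\{u,v\}$ and $\theta=\ind\{u<v\}$, set
\[
\psi_1(g,x)=2\mu+\theta,
\qquad
\psi_2(g,x)=\frac1{2\mu-\theta},
\qquad
\psi_3(g,x)=
\begin{cases}
1-1/v,&u<v,\\
1+1/v,&u>v.
\end{cases}
\]
Suppose that $g\beats_x g'$. The two arcs then have the form $u\to v$ and $v\to w$, with $u,v,w$ distinct.

If $v$ is the smallest of the three labels, both arcs have $\mu=v$, while $\theta=0$ for $g$ and $\theta=1$ for $g'$. So $\psi_1$ and $\psi_2$ both prefer $g$.

Otherwise the arcs have different values of $\mu$, and exactly one of $\psi_1,\psi_2$ prefers $g$. The third member also prefers $g$. Indeed, if $v$ is the largest label, then $\psi_3(g,x)<1<\psi_3(g',x)$. If $u<v<w$, then $1-1/v<1-1/w$. If $u>v>w$, then $1+1/v<1+1/w$.

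The majority therefore extends $\beats_x$, and Lemma~\ref{lem:linear} applies.
\end{proof}

\subsection{Triples force large committees}

A \emph{linear triple system} is a finite $3$-uniform hypergraph in which distinct triples share at most one vertex. An \emph{orientation} $\omega$ chooses a head $\omega(f)\in f$ for each triple $f$. Take disjoint copies of all linear triple systems, one for each isomorphism type. The \emph{triple class} has their triples as hypotheses and the orientations of the individual systems as instances. A triple returns its head at an orientation of its own system, and a fixed one of its vertices elsewhere. This is a linear class with three labels per hypothesis. Within an oriented system, $f\beats f'$ means that the head of $f$ is a vertex of $f'$ other than its head.

We use a Ramsey theorem for linear triple systems with linearly ordered vertex sets. Copies are required to preserve the order. A subsystem $B$ of $F$ is \emph{strongly induced} if every triple of $F$ with at least two vertices in $B$ is a triple of $B$. This relation is transitive.

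\begin{theorem}[Bhat, Ne\v{s}et\v{r}il, R\"odl, and Reiher \cite{bhat2018}]\label{thm:ramsey}
For all ordered linear triple systems $B,F_0$ and every integer $c\ge1$, there is an ordered linear triple system $F$ with the following property. For every $c$-coloring of the strongly induced copies of $B$ in $F$, some strongly induced copy of $F_0$ has all its strongly induced copies of $B$ in one color.
\end{theorem}

\begin{lemma}[Opposite chains]\label{lem:chains}
For every $r$ there is an oriented linear triple system whose relation $\beats$ is not supported by $r$ orders.
\end{lemma}

\begin{proof}
Let
\[
f_1=\{2,4,5\},\quad f_2=\{4,6,7\},\quad f_3=\{6,8,9\},\quad f_4=\{8,10,11\},
\]
and let $F_0$ consist of these triples and their negatives, with vertices ordered as integers. The three pairs $\{f_j,f_{j+1}\}$ are copies of one ordered system $B_1$. The three pairs $\{-f_j,-f_{j+1}\}$ are copies of a system $B_2$. The pairs $\{f_1,f_4\}$ and $\{-f_1,-f_4\}$ are copies of a system $B_3$, in which one triple lies entirely below the other. Each of these eight pairs is strongly induced, since every other triple meets its union in at most one vertex.

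Apply Theorem~\ref{thm:ramsey} three times with $c=2^r$. This gives a system $F$ such that, for any colorings of the strongly induced copies of $B_1,B_2,B_3$, all three colorings are constant on some strongly induced copy of $F_0$. Orient each triple of $F$ toward its middle vertex.

Suppose that $r$ orders support $\beats$. Color a copy of $B_1$, $B_2$, or $B_3$ by the set of orders that put the triple with the smaller head first. Pass to a copy of $F_0$ with constant colors $T_1,T_2,T_3\subseteq[r]$.

Since $f_j\beats f_{j+1}$, we have $|T_1|>r/2$. Every order in $T_1$ ranks $f_1,f_2,f_3,f_4$ in this sequence, so $T_1\subseteq T_3$. Since $-f_j\beats-f_{j+1}$ and the heads now decrease, we have $|[r]\setminus T_2|>r/2$. Every order outside $T_2$ puts $-f_1$ before $-f_4$, and so lies outside $T_3$. Thus $T_3$ and its complement are both strict majorities, a contradiction.
\end{proof}

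\subsection{Failure of PAC learning}

It remains to give this finite obstruction constant probability. We use Hou's independent filtering of competitors \cite[Lemma~4.1]{hou2026} on a system made of many overlapping copies of the obstruction.

\begin{proposition}\label{prop:no-committee}
No committee learns the triple class.
\end{proposition}

\begin{proof}
Fix a committee of size $r$. Choose an induced learner $A$ with the following behavior: if all sample labels equal $y$, $V(S)=\{g,g'\}$, $g(x)=y\ne g'(x)$, and $g\not\succ_x g'$, then $A(S)(x)=g'(x)$.

Take an oriented system from Lemma~\ref{lem:chains}, with set of triples $F$ and orientation $\omega_0$, and let $s=|F|$. Fix $n\ge1$ and put $M=3^n$. For $\xi\in[M]^F$, a vertex $v$, and a triple $f\in F$, define
\[
v^\xi=\bigl(v,(\xi_{f'})_{f'\not\ni v}\bigr),
\qquad
f^\xi=\{v^\xi:v\in f\}.
\]
The triple $f^\xi$ does not depend on $\xi_f$. Since $F$ is linear, any two vertices of $f^\xi$ determine $f$ and all the other coordinates of $\xi$. The triples $f^\xi$ therefore form a linear triple system $L$, and each $\xi$ gives a copy of $F$ in $L$.

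Say that an orientation $\omega$ of $L$ \emph{matches} $\xi$ if $\omega(f^\xi)=\omega_0(f)^\xi$ for every $f\in F$. For an arc $f\beats f'$ of $(F,\omega_0)$, let
\[
\chi_{f,f'}(\omega,\xi)
=
\ind\bigl\{\omega\text{ matches }\xi\text{ and }f^\xi\not\succ_\omega(f')^\xi\bigr\}.
\]
If $\omega$ matches $\xi$, the choice of $F$ makes at least one of these indicators equal to one. For independent uniform $\omega$ and $\xi$, a match has probability $3^{-s}$. We can therefore fix an arc $f\beats f'$ and all coordinates of $\xi$ except $\xi_f$ so that
\begin{equation}\label{eq:chi}
\frac1M\sum_{\xi_f\in[M]}\E_\omega\,\chi_{f,f'}(\omega,\xi)\ge\frac{3^{-s}}{s^2}.
\end{equation}

As $\xi_f$ varies, the triple $g=f^\xi$ and its vertex $y=\omega_0(f)^\xi$ stay fixed, while $(f')^\xi$ runs through $M$ distinct triples containing $y$. Call these the competitors. Choose an orientation $\omega^*$ in which $y$ is the head of $g$, of all the competitors, and of no other triple. Define $D$ to have label $y$ and the following instance: with probability $1/(n+1)$ take $\omega^*$, and otherwise take a uniform orientation conditioned on $\omega(g)=y$. This distribution is realized by $g$.

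Draw $n+1$ examples. With probability $(n/(n+1))^n\ge1/3$, exactly one comes from the first component. Conditional on this event, the version space consists of $g$ and the competitors that survive the other $n$ examples. They survive independently, each with probability $1/M$. Hence each competitor is the only surviving one with probability
\[
\frac1M\left(1-\frac1M\right)^{M-1}\ge\frac1{3M}.
\]
When this competitor is $(f')^\xi$, the learner errs at every $\omega$ with $\chi_{f,f'}(\omega,\xi)=1$. All such orientations have $\omega(g)=y$, so the conditioning only increases their probability. The second component has weight at least $1/2$, and Equation~\eqref{eq:chi} gives
\[
\E_{S\sim D^{n+1}}L_D(A(S))\ge\frac{3^{-s}}{18s^2}.
\]
The right side does not depend on $n$, so $A$ is not PAC.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triples}]
Proposition~\ref{prop:three} gives a committee of size three for the tournament class. No single local regularizer learns this class \cite{hou2026}, and Remark~\ref{rem:parity} then excludes size two. The triple class is learnable by Lemma~\ref{lem:linear}, and its committee number is infinite by Proposition~\ref{prop:no-committee}.
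\end{proof}

\section{Discussion}

The counterexamples in \cite{hou2026,jafar2025} give each hypothesis two labels that together identify it. Proposition~\ref{prop:three} shows that this design cannot reach beyond three voters. Theorem~\ref{thm:forcing} removes this limit for pairwise preferences of any origin. If a family of local preferences never contains some fixed finite oriented graph, then it fails on a properly learnable class of DS dimension one.

Both lower bounds use only version spaces with two elements. For an odd committee without tied scores, the learners analyzed there simply follow the majority. The bounds for such committees consequently hold under every voting rule that reduces to majority rule on two candidates, including the Borda and Copeland rules.

All members of our committees see the same version space, and their scores are fixed in advance. We have not treated members that trade their scores against training error, as the weighted local regularizers of \cite{asilis2026} do. We also do not know whether every odd committee number occurs with a uniformly bounded number of labels per hypothesis.

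\section{Conclusion}

Three local regularizers, voting on pairs of hypotheses, learn the tournament class, while no committee learns its analogue for triples. Every odd committee size is the exact requirement of some class of DS dimension one with proper sample complexity
\[
O\!\left(\frac1\varepsilon\log\frac1\delta\right).
\]
The failure of local regularization is thus the first step of a strict infinite hierarchy.

\end{document}
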